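# The Joint Trajectories of Total Variation Distance and f-Divergence along Chains of Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $(\mathsf P_t,\mathsf Q_t)$, $t\in T\subseteq\mathbb R$, be pairs of probability measures that become more informative as $t$ grows, and let $v_t$ and $I_t<\infty$ be their total variation distances and $f$-divergences. For an arbitrary convex $f$ we determine all trajectories $(v_t,I_t)$ that can occur. Apart from monotonicity and an elementary condition at the origin, there is only one restriction: the least concave majorant of every initial part of the trajectory has length at most one. Length is measured by the Minkowski functional of the joint range of the two quantities. One time point gives Vajda's bounds, and two give a refinement of Gushchin's bound for the increment of $f$-divergences. For the Kullback–Leibler divergence we show that no bounded number of time points suffices to test a trajectory, and we strengthen Pinsker's inequality to an integral inequality with a sharp constant. The criterion also describes the possible joint decay of the two quantities, over a finite horizon, in finite Markov chains.

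**Keywords:** comparison of experiments, concave majorant, $f$-divergence, Pinsker's inequality, total variation distance.

**Mathematics Subject Classification:** 94A17, 62B10, 62B15, 26D15.

## 1. INTRODUCTION AND MAIN RESULTS

We deal with dichotomies, that is, with models $\mathbb E=(\Omega,\mathscr F,\mathsf P,\mathsf Q)$ containing two probability measures. Such models are compared by what tests can achieve in them. Let $\mathfrak N(\mathbb E)$ consist of the points $(\int\varphi\,d\mathsf P,\int\varphi\,d\mathsf Q)$ with measurable $\varphi\colon\Omega\to[0,1]$. We write $\mathbb E'\succeq\mathbb E$ if $\mathfrak N(\mathbb E')\supseteq\mathfrak N(\mathbb E)$, and call two models equivalent if these sets coincide. A *chain* is a family $(\mathbb E_t)_{t\in T}$, $\varnothing\ne T\subseteq\mathbb R$, such that $\mathbb E_t\succeq\mathbb E_s$ whenever $t\ge s$.

Two examples should be kept in mind. If observations accumulate, the restrictions of $\mathsf P$ and $\mathsf Q$ to the $\sigma$-fields of a filtration form a chain. If $\Pi$ is a Markov kernel with a stationary distribution $\pi$, then the pairs $(\nu\Pi^k,\pi)$ form a chain when read backwards in time. In both situations it is customary to follow the total variation distance together with some $f$-divergence. Both are monotone along the chain, and one may ask what else ties them together.

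For a single model the answer goes back to Vajda [20]; see also [6, 7, 10]. Joint ranges and sharp inequalities for other divergences of a single model are treated in [11, 14, 18]. For two comparable models, Gushchin [12] found the least possible increment of an $f$-divergence given the two total variation distances. For longer chains, the closest results known to us concern families of laws increasing in the convex order. These laws are subject to prescribed call prices in [5], and to lying in prescribed metric balls in [9]. The sequential Pinsker inequality of [2] concerns a different quantity, the adapted total variation distance.

Our purpose is to describe the whole set of joint trajectories, for every $f$ and every $T$. It turns out that the bounds for separate increments do not suffice, because all increments draw on one common budget.

We first fix the notation. Let $f\colon(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Put $f(0)=\lim_{x\downarrow0}f(x)$ and $f^*(0)=\lim_{x\uparrow\infty}f(x)/x$. With the convention $0\cdot\infty=0$, let
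$$F(x,y)=yf(x/y)\quad(x\ge0,\ y>0),\qquad F(x,0)=xf^*(0).$$
This function is convex, lower semicontinuous and positively homogeneous. If $p,q$ are densities of $\mathsf P,\mathsf Q$ with respect to a $\sigma$-finite measure $\mu$, the $f$-divergence [1, 4] and the total variation distance are
$$\mathsf I_f(\mathbb E)=\int F(p,q)\,d\mu,\qquad v(\mathbb E)=\tfrac12\|\mathsf P-\mathsf Q\|=\int(p-q)^+\,d\mu .$$
Adding a multiple of $x-1$ to $f$ does not affect $\mathsf I_f$, so we assume $f\ge0$. The *trajectory* of a chain is the family of points $(v_t,I_t)=(v(\mathbb E_t),\mathsf I_f(\mathbb E_t))$. Throughout the paper we consider only chains with $I_t<\infty$ for all $t$.

Put
$$L(r)=\min_{0\le a\le1-r}\big[F(a+r,a)+F(1-a-r,1-a)\big],\quad 0\le r\le1,\qquad M=L(1)=f(0)+f^*(0).$$
Vajda's bounds are $L(v)\le\mathsf I_f\le Mv$. They define the convex set
$$\mathcal R=\{(v,I)\in[0,1]\times[0,\infty)\colon L(v)\le I\le Mv\}.$$
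Our results are expressed through the function
$$g(\sigma)=\inf\{1/r\colon 0<r\le1,\ L(r)\le\sigma r\},\qquad \inf\varnothing:=+\infty. \tag{1.1}$$
For $x>0$ and $0\le y\le Mx$, the number $xg(y/x)$ is the value of the Minkowski functional of $\mathcal R$ at $(x,y)$.

**Proposition 1.1.** *The function $g\colon\mathbb R\to[1,+\infty]$ is nonincreasing, convex and lower semicontinuous. For $0<r\le1$, the inequalities $g(\sigma)\le1/r$ and $L(r)\le\sigma r$ are equivalent. If $\sigma\le M$ and $r=1/g(\sigma)>0$, then $L(r)=\sigma r$.*

Now let $v\colon T\to[0,1]$ and $I\colon T\to[0,\infty)$ be any nondecreasing functions. If $v_t>0$, denote by $h_t$ the smallest nonnegative concave function on $[0,v_t]$ such that $h_t(v_s)\ge I_s$ for all $s\le t$. It is nondecreasing, and $h_t(v_t)=I_t$. Writing $h_t'$ for the right-hand derivative, put
$$\Lambda_t=\int_0^{v_t}g\big(h_t'(u)\big)\,du, \tag{1.2}$$
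and put $\Lambda_t=0$ if $v_t=0$. Under condition (A) below, $\Lambda_t$ is the length of the graph of $h_t$ in the geometry whose unit ball is $\mathcal R$. Here is our main result.

**Theorem 1.1.** *Nondecreasing functions $v\colon T\to[0,1]$ and $I\colon T\to[0,\infty)$ form the trajectory of a chain if and only if*

(A) *$I_t\le Mv_t$ for all $t$, and $\sup\{I_t\colon v_t\le\varepsilon\}\to0$ as $\varepsilon\downarrow0$, where $\sup\varnothing:=0$;*

(B) *$\Lambda_t\le1$ for all $t$.*

*Every chain with this trajectory satisfies*
$$\mathsf P_t(p_t\ne q_t)\ge\Lambda_t,\qquad t\in T. \tag{1.3}$$
*Under* (A) *and* (B) *there is a chain with this trajectory for which equality holds in* (1.3) *for all $t$, and in which $\mathbb E_t$ is determined by $(v_s,I_s)_{s\le t}$.*

**Remark 1.1.** The second part of (A) follows from the first if $M<\infty$ or $T$ is finite. Let $T$ have $n$ elements and let (A) hold. Then the graph of $h_t$ is a polygon starting at the origin. If its edges are $(\Delta v_j,\Delta I_j)$, condition (B) reads
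$$\sum_j\Delta v_j\,g\Big(\frac{\Delta I_j}{\Delta v_j}\Big)\le1. \tag{1.4}$$
In this case the models can be chosen on at most $2n+1$ points. For $n=1$ the theorem says that $(v,I)\in\mathcal R$.

**Remark 1.2.** Informally, the budget is the probability of the event on which the likelihood ratio equals one. Gaining total variation $\Delta v$ at the price $\sigma\Delta v$ in divergence uses up the amount $g(\sigma)\Delta v$ of this probability. What has been used can be used again, but only at a higher price. This is why a steep piece of the trajectory absorbs the flatter pieces before it.

For two models we obtain the complete range of the four quantities involved.

**Corollary 1.1.** *Let $(v_1,I_1)\in\mathcal R$ and $0<v_1\le v_2\le1$. Put $\Lambda=v_1g(I_1/v_1)\in[v_1,1]$. A number $I_2<\infty$ is possible for a pair of models $\mathbb E_2\succeq\mathbb E_1$ with the given $v_1,I_1,v_2$ if and only if $J\le I_2\le Mv_2$, where*
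$$J=\begin{cases}I_1+(1-\Lambda)\,L\Big(\dfrac{v_2-v_1}{1-\Lambda}\Big)&\text{if }\Lambda v_2<v_1,\\[2mm] L(v_2)&\text{otherwise.}\end{cases}$$

By the homogeneity of $F$, the lower bound for $I_2-I_1$ in [12, Theorem 1.1] equals $(1-v_1)L\big((v_2-v_1)/(1-v_1)\big)$. It corresponds to replacing $\Lambda$ in the first line by $v_1$. If $M=\infty$, as for the Kullback–Leibler divergence, then $\Lambda>v_1$ for every finite $I_1$.

In general, Theorem 1.1 cannot be reduced to statements about a bounded number of models.

**Proposition 1.2.** *Assume that $L(r)>0$ for $r>0$ and $L(r)=o(r)$ as $r\downarrow0$. For every $n\ge2$ there is a nondecreasing sequence of $n$ points of $\mathcal R$ which is not a trajectory, although each of its proper subsequences is.*

Next we turn to inequalities of Pinsker's type. For a chain with a last element $\mathbb E_\tau$, let
$$\omega(x)=\sup\{v_\tau-v_t\colon I_\tau-I_t\le x\},\qquad x>0.$$
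This is the largest loss of total variation that accompanies a loss of at most $x$ in divergence. If $L(r)\ge cr^2$, then [12] gives $\omega(x)\le\sqrt{x/c}$. No chain can follow this bound, even up to a constant factor.

**Corollary 1.2.** *Assume that $L(r)\ge cr^2$ on $[0,1]$ for some $c>0$.*

(i) *Let $\mathbb E_1\preceq\dots\preceq\mathbb E_n$ and $v_0=I_0=0$. If all $\Delta v_j=v_j-v_{j-1}$ are positive and the ratios $\Delta I_j/\Delta v_j$ are nonincreasing, then*
$$\sum_{j=1}^n\frac{(\Delta v_j)^2}{\Delta I_j}\le\frac1c .$$

(ii) *For every chain with a last element, $\omega(x)=o(\sqrt x)$ as $x\downarrow0$, and*
$$\int_0^\infty\frac{\omega(x)^2}{x^2}\,dx\le\frac4c. \tag{1.5}$$

(iii) *Assume also that $L(r)\sim cr^2$ as $r\downarrow0$. Then the constant in* (1.5) *is the best possible. Moreover, if $\omega_0\ge0$ is nondecreasing and $\int_0^1\omega_0(x)^2x^{-2}dx<\infty$, then $\omega\ge\omega_0$ near zero for some chain.*

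The last corollary shows that time homogeneity adds no restrictions, and that for the relative entropy quantum models add no trajectories.

**Corollary 1.3.** *For a sequence $(v_k,I_k)\in[0,1]\times[0,\infty)$, $0\le k\le n$, the following are equivalent.*

(i) *The reversed sequence is nondecreasing and satisfies* (A) *and* (B).

(ii) *There are a finite stochastic matrix $\Pi$, a stationary distribution $\pi$ of $\Pi$ and a distribution $\nu$ such that $v(\nu\Pi^k,\pi)=v_k$ and $\mathsf I_f(\nu\Pi^k,\pi)=I_k$ for $0\le k\le n$.*

*If $f(x)=x\log x-x+1$, they are also equivalent to*

(iii) *There are pairs of density matrices $(\rho_k,\rho_k')$, each obtained from the preceding pair by a positive trace-preserving linear map, with $\frac12\|\rho_k-\rho_k'\|_1=v_k$ and $\operatorname{tr}\rho_k(\log\rho_k-\log\rho_k')=I_k$.*

**Example 1.1.** For the squared Hellinger distance, $f(x)=\frac12(\sqrt x-1)^2$, we have $M=1$ and $L(r)=1-\sqrt{1-r^2}$. Hence $g(\sigma)=\frac12(\sigma+1/\sigma)$ on $(0,1]$. Nondecreasing functions form a trajectory if and only if
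$$I_t\le v_t\quad\text{and}\quad\int_0^{v_t}\frac{du}{h_t'(u)}\le2-I_t\qquad\text{for all }t .$$
For a single model this is the classical pair of inequalities $I\le v$ and $v^2\le I(2-I)$.

**Example 1.2.** Let $f(x)=(x-1)^2/(2x+2)$, and consider $Z=(p-q)/(p+q)$ under $(\mathsf P+\mathsf Q)/2$. Then $v=\mathsf E|Z|$ and $I=\mathsf EZ^2$. Here $M=1$, $L(r)=r^2$, and $g(\sigma)=1/\sigma$ on $(0,1]$. Every centered law on $[-1,1]$ is the law of some $Z$, and $\succeq$ is the convex order of these laws. By Kellerer's theorem [16], a family of laws increasing in the convex order is the family of marginals of a martingale. Thus nondecreasing functions $v_t$, $I_t$ are $\mathsf E|Z_t|$, $\mathsf EZ_t^2$ for a centered martingale bounded by one if and only if
$$I_t\le v_t\quad\text{and}\quad\int_0^{v_t}\frac{du}{h_t'(u)}\le1\qquad\text{for all }t .$$
In particular, $I_j=v_j^2$ is always possible. The sum in Corollary 1.2(i) is then $\sum(v_j-v_{j-1})/(v_j+v_{j-1})$, which can be close to $n$. So the assumption on the ratios cannot be dropped.

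**Example 1.3.** For the Kullback–Leibler divergence, $M=\infty$ and $L$ is known in parametric form [6]. Since $L(r)\ge2r^2$ and $L(r)\sim2r^2$, Proposition 1.2 applies, and so do all parts of Corollary 1.2 with $c=2$. For $n=1$, part (i) is Pinsker's inequality. The sharp bound in (1.5) equals $2$.

## 2. PROOFS

We shall compare models by means of the quantities
$$e_\gamma^+(\mathbb E)=\int(p-\gamma q)^+d\mu,\qquad e^-_\gamma(\mathbb E)=\int(q-\gamma p)^+d\mu,\qquad\gamma\ge1 .$$
The compact convex set $\mathfrak N(\mathbb E)$ has the support function $\int(xp+yq)^+d\mu$. For $xy\ge0$ this does not depend on $\mathbb E$. For $xy<0$ it is expressed through $e^\pm_\gamma$ by the identity $z^+=z+(-z)^+$. Consequently,
$$\mathbb E'\succeq\mathbb E\iff e^\pm_\gamma(\mathbb E')\ge e^\pm_\gamma(\mathbb E)\ \text{ for all }\gamma\ge1. \tag{2.1}$$
It is also known (see [7, 17] or [12, formula (2.1)]) that there are nonnegative measures $\nu^\pm$ on $[1,\infty)$, depending only on $f$, such that
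$$\mathsf I_f(\mathbb E)=\int e^+_\gamma(\mathbb E)\,\nu^+(d\gamma)+\int e^-_\gamma(\mathbb E)\,\nu^-(d\gamma). \tag{2.2}$$
In particular, every $f$-divergence is monotone with respect to $\succeq$.

The sufficiency in Theorem 1.1 is proved by mixing the two-point models that are extremal for Vajda's lower bound, cf. [7, 10]. The necessity rests on splitting a function into a convex part and a remainder, a device familiar from optimal stopping. The main point is that suitably normalized remainders are ordered.

Put
$$A(x)=F(x+1,x),\qquad B(x)=F(x,x+1),\qquad x\ge0 .$$
These functions are nonnegative, convex, lower semicontinuous, and finite for $x>0$. They are nonincreasing, because $F$ is subadditive and vanishes on the diagonal. Hence they are continuous as maps into $[0,\infty]$. For $m\ge1$ let
$$K(m)=\min\{A(x)+B(y)\colon x,y\ge0,\ 1+x+y=m\}. \tag{2.3}$$
By homogeneity, $K(1/r)=L(r)/r$. The function $K$ is convex, nonincreasing, and finite on $(1,\infty)$. Since $A(m-1)+B(m-1)\le K(m)\le K(1)=M$, it is continuous as a map from $[1,\infty)$ into $[0,\infty]$.

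*Proof of Proposition 1.1.* We have $g(\sigma)=\inf\{m\ge1\colon K(m)\le\sigma\}$. So the epigraph of $g$ is the closed convex set $\{(\sigma,m)\colon m\ge1,\ K(m)\le\sigma\}$, which gives the first two assertions. Let $\sigma\le M$ and $m=g(\sigma)<\infty$. Then $K(m)\le\sigma$. The opposite inequality follows from $K(1)=M$ if $m=1$, and from the continuity of $K$ if $m>1$. □

**Lemma 2.1.** *There are nondecreasing functions $\xi,\eta\colon[1,\infty)\to[0,\infty)$ such that*
$$1+\xi(m)+\eta(m)=m,\qquad A(\xi(m))+B(\eta(m))=K(m).$$

*Proof.* Among the optimal pairs in (2.3), choose the one with the smallest $x$. For $m=1$ it is $(0,0)$. Let $(x,y)$ and $(x',y')$ be the pairs chosen for $m$ and $m'$, where $1<m<m'$.

Suppose that $d=x-x'>0$. Then $y'>y+d$, and convexity gives $B(y+d)+B(y'-d)\le B(y)+B(y')$. The pairs $(x',y+d)$ and $(x,y'-d)$ are admissible for $m$ and $m'$ respectively, and their total cost is at most $K(m)+K(m')$. Hence both are optimal, which contradicts the choice of $x$.

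Suppose that $d=y-y'>0$. The same argument with $A$ in place of $B$ shows that $(x+d,y')$ and $(x'-d,y)$ are optimal. This contradicts the choice of $x'$. □

For $b>0$ define
$$a_+(b)=\min_{x\ge0}\,[x+bA(x)],\qquad a_-(b)=\min_{y\ge0}\,[y+bB(y)],\qquad a(b)=1+a_+(b)+a_-(b).$$
The function $a$ is finite and concave, hence continuous, and
$$a(b)=\min_{m\ge1}[m+bK(m)]=\inf_\sigma[g(\sigma)+b\sigma].$$
By Proposition 1.1 and the Fenchel–Moreau theorem,
$$g(\sigma)=\sup_{b>0}\,[a(b)-b\sigma]. \tag{2.4}$$
Negative $b$ do not contribute because $g$ is nonincreasing. The value $b=0$ contributes $\inf g=1$, and it may be omitted because $a(b)\ge1$.

**Lemma 2.2.** *For every $b>0$ there are a convex function $f_b\ge0$ with $f_b(1)=0$ and a functional $\mathsf H_b$ on models such that, whenever $\mathsf I_f(\mathbb E)<\infty$,*
$$a(b)\,v(\mathbb E)-b\,\mathsf I_f(\mathbb E)=1-\mathsf I_{f_b}(\mathbb E)-\mathsf H_b(\mathbb E). \tag{2.5}$$
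*Moreover, $\mathsf P(p=q)\le\mathsf H_b(\mathbb E)\le1$, and $\mathsf H_b(\mathbb E)$ is nonincreasing in $b$.*

*Proof.* For numbers $p,q\ge0$ put
$$\Psi(p,q)=p\wedge q+bF(p,q)-a_+(b)(p-q)^+-a_-(b)(q-p)^+ .$$
For the densities of a model, $\int\Psi(p,q)\,d\mu=1-a(b)v(\mathbb E)+b\,\mathsf I_f(\mathbb E)$. Let $x_b$ and $y_b$ be the smallest minimizers in the definitions of $a_+(b)$ and $a_-(b)$. We have $\Psi(p,p)=p$ and
$$\Psi(p,q)=\begin{cases}(p-q)\,[x+bA(x)-a_+(b)],& x=\dfrac q{p-q},\quad\text{if }p>q,\\[2mm] (q-p)\,[y+bB(y)-a_-(b)],& y=\dfrac p{q-p},\quad\text{if }p<q.\end{cases}$$
In particular, $\Psi\ge0$. Split $\Psi=G_b+H_b$ as follows. On the set $\{p>q,\ x<x_b\}\cup\{p<q,\ y<y_b\}$ let $G_b=\Psi$ and $H_b=0$. Elsewhere let $G_b=0$ and $H_b=\Psi$.

Put $f_b(z)=G_b(z,1)$ for $z>0$. The function $\Psi(z,1)$ is convex and nonnegative on $[1,\infty)$. If $x_b>0$, it vanishes at $z=1+1/x_b$, and on $[1,\infty)$ the function $f_b$ is obtained by replacing it by zero to the left of this point. If $x_b=0$, then $f_b=0$ on $[1,\infty)$. The same description holds on $(0,1]$, with the point $y_b/(1+y_b)$ and the sides interchanged. Thus $f_b$ is convex and vanishes near $1$.

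The function $G_b$ is positively homogeneous. Also $G_b(1,0)=f_b^*(0)$, since both equal $bf^*(0)-a_+(b)$ if $x_b>0$ and both vanish otherwise. Likewise $G_b(0,1)=f_b(0)$. Hence $\int G_b(p,q)\,d\mu=\mathsf I_{f_b}(\mathbb E)$, and (2.5) holds with $\mathsf H_b(\mathbb E)=\int H_b(p,q)\,d\mu$.

We have $H_b(p,p)=p$ and $H_b(p,0)=H_b(0,q)=0$. The function $x+bA(x)$ is nonincreasing on $[0,x_b]$ and is minimal at $x_b$. Therefore, for $p>q>0$,
$$H_b(p,q)=(p-q)\max_{0\le x'\le x}\big[(x-x')-b\big(A(x')-A(x)\big)\big].$$
Here $A(x')\ge A(x)$, so $H_b(p,q)$ is nonincreasing in $b$ and does not exceed $(p-q)x=q$. The case $q>p>0$ is symmetric. Integration gives the remaining assertions. □

**Lemma 2.3.** *Let $\mathbb E_1\preceq\dots\preceq\mathbb E_n$, $v_0=I_0=0$, and $0<b_1\le\dots\le b_n$. Then*
$$\sum_{j=1}^n\big[a(b_j)\Delta v_j-b_j\Delta I_j\big]\le\mathsf P_n(p_n\ne q_n).$$

*Proof.* Let $\mathbb E_0$ be a model with $\mathsf P=\mathsf Q$. Then $\mathbb E_0\preceq\mathbb E_1$ and $\mathsf H_b(\mathbb E_0)=1$ for all $b$. Put $b_0=b_1$. Apply (2.5) with $b=b_j$ to $\mathbb E_j$ and $\mathbb E_{j-1}$. By the monotonicity of $\mathsf I_{f_b}$ in the model, and then of $\mathsf H_b$ in $b$, the $j$th term is at most
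$$\mathsf H_{b_j}(\mathbb E_{j-1})-\mathsf H_{b_j}(\mathbb E_j)\le\mathsf H_{b_{j-1}}(\mathbb E_{j-1})-\mathsf H_{b_j}(\mathbb E_j).$$
These bounds add up to $1-\mathsf H_{b_n}(\mathbb E_n)\le\mathsf P_n(p_n\ne q_n)$. □

**Lemma 2.4.** *Let $v$ and $I$ be nondecreasing and satisfy* (A). *If $v_t>0$, then $h_t$ is continuous on $[0,v_t]$, $h_t(0)=0$, and $0\le h_t'\le M$. If $s<t$ and $v_s>0$, then $h_s'\le h_t'$ on $(0,v_s)$.*

*Proof.* Being concave and nondecreasing, $h_t$ is continuous on $(0,v_t]$. Given $\delta>0$, choose $\varepsilon>0$ such that $v_s\le\varepsilon$ implies $I_s\le\delta$. Then $h_t(u)\le\delta+uI_t/\varepsilon$, so $h_t(0+)=h_t(0)=0$. If $M<\infty$, then $h_t(u)\le Mu$, whence $h_t'\le M$.

Suppose that $h_t'(u)<\theta<h_s'(u)$ for some $u\in(0,v_s)$. Then $\theta>0$, and the definition of $h_t$ gives
$$c_t:=\max_w\,[h_t(w)-\theta w]=\max\Big\{0,\ \sup_{t'\le t}\,(I_{t'}-\theta v_{t'})\Big\}.$$
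The same formula holds for $c_s$. The function $h_t(w)-\theta w$ is strictly decreasing on $[u,v_t]$. For $s<t'\le t$ we have $v_{t'}\ge v_s>u$, so
$$I_{t'}-\theta v_{t'}\le h_t(v_s)-\theta v_s<c_t .$$
The middle term does not depend on $t'$, and therefore $c_t=c_s$. On the other hand, the maximum defining $c_s$ is attained at some $w>u$. Since $h_s\le h_t$ on $[0,v_s]$, we get $c_s\le h_t(w)-\theta w<c_t$, a contradiction. □

*Proof of Theorem 1.1. Necessity.* Let a chain be given. Subadditivity gives $F(p,q)\le f^*(0)(p-q)^++f(0)(q-p)^+$, so $I_t\le Mv_t$. If the second part of (A) failed, there would be a decreasing sequence $t_k$ with $v_{t_k}\to0$ and $\inf_kI_{t_k}>0$. But $e^\pm_\gamma(\mathbb E_{t_k})\le v_{t_k}\to0$ and $e^\pm_\gamma(\mathbb E_{t_k})\le e^\pm_\gamma(\mathbb E_{t_1})$. Since $I_{t_1}<\infty$, dominated convergence in (2.2) gives $I_{t_k}\to0$. This proves (A).

We now prove (1.3), which implies (B). Fix $t$ with $v_t>0$. Let $S\subseteq T$ be a finite set with greatest element $t$, and let $h^S$ be defined as $h_t$, but using only $s\in S$. Its graph is a polygon whose vertices are the origin and points $(v_{t_j},I_{t_j})$ with $t_1<\dots<t_n=t$. Denote its edges by $(\Delta v_j,\Delta I_j)$ and their slopes by $\sigma_1>\dots>\sigma_n$.

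Fix $N>1$, and let $b_j$ maximize $a(b)-b\sigma_j$ over $[1/N,N]$. Adding the two inequalities that express the optimality of $b_j$ and $b_{j+1}$ gives $(b_{j+1}-b_j)(\sigma_j-\sigma_{j+1})\ge0$. Thus $b_1\le\dots\le b_n$, and Lemma 2.3 yields
$$\sum_{j=1}^n\Delta v_j\max_{1/N\le b\le N}[a(b)-b\sigma_j]\le\mathsf P_t(p_t\ne q_t).$$
Letting $N\to\infty$ and using (2.4), we obtain
$$\int_0^{v_t}g\big((h^S)'(u)\big)\,du\le\mathsf P_t(p_t\ne q_t). \tag{2.6}$$

Choose such sets $S_1\subseteq S_2\subseteq\dots$ so that the points $(v_s,I_s)$, $s\in\bigcup_kS_k$, are dense among the points with $s\le t$. The functions $h^{S_k}$ increase to a nondecreasing concave function $h\le h_t$. It is continuous on $(0,v_t]$, so $h(v_s)\ge I_s$ whenever $s\le t$ and $v_s>0$. If $v_s=0$, then $I_s=0$. Hence $h=h_t$. By concavity, $(h^{S_k})'\to h_t'$ almost everywhere. Now (1.3) follows from (2.6), the lower semicontinuity of $g$, and Fatou's lemma.

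*Sufficiency.* Assume (A) and (B). For $0<u<v_t$ put $m_t(u)=g(h_t'(u))$. This function is nondecreasing and integrable, hence finite. Let
$$\xi_t(u)=\xi(m_t(u)),\qquad\eta_t(u)=\eta(m_t(u)),$$
with $\xi,\eta$ from Lemma 2.1. The sample space of $\mathbb E_t$ consists of two copies of $(0,v_t)$, each with Lebesgue measure, and of one further point of unit mass. The densities are given in the table.

| | first copy | second copy | further point |
|---|---|---|---|
| $p_t$ | $1+\xi_t(u)$ | $\eta_t(u)$ | $1-\Lambda_t$ |
| $q_t$ | $\xi_t(u)$ | $1+\eta_t(u)$ | $1-\Lambda_t$ |

Since $1+\xi_t+\eta_t=m_t$ and $\Lambda_t\le1$, these are probability densities. Clearly $v(\mathbb E_t)=v_t$ and $\mathsf P_t(p_t\ne q_t)=\Lambda_t$, and $\mathbb E_t$ depends only on $h_t$. If $v_t=0$, the model is trivial, and $I_t=0$ by (A). Otherwise, Lemma 2.4 and Proposition 1.1 give $K(m_t)=h_t'$, so
$$\mathsf I_f(\mathbb E_t)=\int_0^{v_t}\big[A(\xi_t)+B(\eta_t)\big]\,du=\int_0^{v_t}h_t'(u)\,du=I_t .$$

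It remains to show that the models form a chain. For $\gamma\ge1$,
$$e^+_\gamma(\mathbb E_t)=\int_0^{v_t}\big(1-(\gamma-1)\xi_t(u)\big)^+du,\qquad e^-_\gamma(\mathbb E_t)=\int_0^{v_t}\big(1-(\gamma-1)\eta_t(u)\big)^+du .$$
Let $s<t$. By Lemma 2.4, $m_t\le m_s$ on $(0,v_s)$. By Lemma 2.1, $\xi_t\le\xi_s$ and $\eta_t\le\eta_s$ there. Also $v_t\ge v_s$. Thus $e^\pm_\gamma(\mathbb E_t)\ge e^\pm_\gamma(\mathbb E_s)$, and $\mathbb E_t\succeq\mathbb E_s$ by (2.1).

Finally, if $T$ has $n$ elements, then $h_t'$ takes at most $n$ values. Merging the points with equal densities gives an equivalent model on at most $2n+1$ points, as stated in Remark 1.1. □

*Proof of Corollary 1.1.* Put $\sigma=I_1/v_1$ and $m=g(\sigma)=\Lambda/v_1$. By Proposition 1.1, $1\le m\le1/v_1$ and $K(m)=\sigma$. Condition (A) amounts to $I_2\le Mv_2$. For $I_2\ge I_1$, condition (B) takes one of two forms.

(a) If $I_2\ge\sigma v_2$, then $h_2$ is linear, and (B) means that $I_2\ge v_2K(1/v_2)=L(v_2)$.

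(b) If $I_2<\sigma v_2$, then $v_2>v_1$ and $h_2$ has two edges. With $m'=(1-\Lambda)/(v_2-v_1)$, condition (B) means that $m'\ge1$ and $I_2\ge I_1+(v_2-v_1)K(m')$.

Let $\Lambda v_2\ge v_1$, that is, $mv_2\ge1$. In case (b) we would have $m'\le m$ and hence $I_2\ge\sigma v_2$, which is impossible. Since $L(v_2)\ge\sigma v_2$, the condition is $I_2\ge L(v_2)$.

Let $mv_2<1$. Then $L(v_2)\le\sigma v_2$, so (B) holds for all $I_2\ge\sigma v_2$. If $v_2=v_1$, this is the assertion. If $v_2>v_1$, then $m'>m$ and $J=I_1+(v_2-v_1)K(m')\le\sigma v_2$. Case (b) then adds exactly the interval $[J,\sigma v_2)$. □

*Proof of Proposition 1.2.* By assumption, $K>0$ and $K(m)\to0$ as $m\to\infty$. So $g$ is finite on $(0,\infty)$ and $g(0+)=\infty$. We can therefore choose $M>\sigma_1>\dots>\sigma_n>0$ such that $g$ is affine on none of the intervals $[\sigma_{j+1},\sigma_j]$.

Consider the concave polygon starting at the origin with edges $(\theta,\theta\sigma_j)$, where $\theta>0$. Its $n$ vertices other than the origin satisfy (A), and its length is $\theta\sum_jg(\sigma_j)$. Deleting the last vertex removes a positive term. Deleting the $j$th vertex, $j<n$, replaces $g(\sigma_j)+g(\sigma_{j+1})$ by the strictly smaller number $2g((\sigma_j+\sigma_{j+1})/2)$.

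Choose $\theta$ so that the full length exceeds one and all $n$ reduced lengths are at most one. Since $g\ge1$, all abscissas are at most one. By Theorem 1.1, the proper subsequences are trajectories and the whole sequence is not. In particular, each point belongs to $\mathcal R$. □

*Proof of Corollary 1.2.* If $L(r)\le\sigma r$ with $r>0$, then $r\le\sigma/c$. Hence $g(\sigma)\ge c/\sigma$, and (B) gives
$$\int_0^{v_t}\frac{du}{h_t'(u)}\le\frac1c. \tag{2.7}$$

(i) Here the graph of $h_n$ is the polygon through all the given points, and (2.7) is the assertion.

(ii) We may assume that $v_\tau>0$. By (2.7) and Lemma 2.4, $h_\tau$ is an increasing homeomorphism of $[0,v_\tau]$ onto $[0,I_\tau]$. Put
$$\phi(x)=v_\tau-h_\tau^{-1}\big((I_\tau-x)^+\big).$$
This function is continuous, concave and nondecreasing, and $\phi(0)=0$. From $I_t\le h_\tau(v_t)$ we get $\omega\le\phi$. The substitution $x=I_\tau-h_\tau(u)$ turns (2.7) into $\int_0^\infty\phi'(x)^2dx\le1/c$. Hardy's inequality [13, Theorem 327] states that $\int_0^\infty(\phi/x)^2dx\le4\int_0^\infty(\phi')^2dx$, and (1.5) follows. Finally,
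$$\frac{\omega(x)^2}{2x}\le\int_x^{2x}\frac{\omega(y)^2}{y^2}\,dy\to0\qquad\text{as }x\downarrow0 .$$

(iii) Fix $C>c$. Taking $r=\sigma/C$ in (1.1), we find $\sigma_0\in(0,M]$ such that $g(\sigma)\le C/\sigma$ on $(0,\sigma_0]$. Let $\phi$ be a continuous concave function on some interval $[0,X]$ with
$$\phi(0)=0,\qquad\phi'\ge1/\sigma_0,\qquad\int_0^X\phi'(x)^2dx\le1/C. \tag{2.8}$$
Put $I_t=t$ and $v_t=\phi(X)-\phi(X-t)$ for $t\in[0,X]$. These points form the graph of a concave function with slopes at most $\sigma_0$, and each $h_t$ is a restriction of that function. Hence (A) holds, and
$$v_t\le\Lambda_t\le C\int_0^X\phi'(x)^2dx\le1 .$$
By Theorem 1.1 there is a chain with this trajectory. For it, $\omega=\phi$ on $(0,X]$.

First take $\phi(x)=\kappa x^\alpha$ with $\frac12<\alpha<1$, where $\kappa$ makes the last relation in (2.8) an equality. Then $\phi'(X)^2=(2\alpha-1)/(CX)$, so (2.8) holds for small $X$. The integral in (1.5) is at least $1/(C\alpha^2)$, which tends to $4/c$ as $C\downarrow c$ and $\alpha\downarrow\frac12$.

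Next, given $\omega_0$, define $\phi$ by $\phi(0)=0$ and
$$\phi'(x)=\frac1{\sigma_0}+2\int_x^1\frac{\omega_0(y)}{y^2}\,dy .$$
By the dual form of Hardy's inequality [13, Theorem 328], $\phi'\in L^2(0,1)$. So (2.8) holds for a small $X\le\frac12$. On $(0,X]$ we have $\phi(x)\ge x\phi'(x)\ge2(1-x)\omega_0(x)\ge\omega_0(x)$. □

*Proof of Corollary 1.3.* Applying a Markov kernel cannot enlarge $\mathfrak N$, so (ii) implies (i) by Theorem 1.1.

Assume (i). There are finite models $\mathbb E_0\succeq\dots\succeq\mathbb E_n$ with the given values. By Blackwell's theorem for dichotomies [3, 19], there are stochastic matrices $\Pi_k$ with $\mathsf P_k\Pi_k=\mathsf P_{k+1}$ and $\mathsf Q_k\Pi_k=\mathsf Q_{k+1}$. On $\Omega_0\times\dots\times\Omega_n$ define a transition from $x$ to $x'$ with independent coordinates
$$x_0'\sim\mathsf Q_0,\qquad x'_{k+1}\sim\Pi_k(x_k,\cdot),\quad 0\le k<n .$$
The measure $\pi=\mathsf Q_0\otimes\dots\otimes\mathsf Q_n$ is stationary. If $\nu=\mathsf P_0\otimes\mathsf Q_1\otimes\dots\otimes\mathsf Q_n$, then for $k\le n$ the measure $\nu\Pi^k$ is obtained from $\pi$ by replacing the factor $\mathsf Q_k$ by $\mathsf P_k$. Common factors affect neither $v$ nor $\mathsf I_f$, which proves (ii).

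Now let $f(x)=x\log x-x+1$. Diagonal matrices show that (ii) implies (iii). Conversely, for density matrices $\rho,\rho'$ consider the set
$$\{(\operatorname{tr}\rho Y,\operatorname{tr}\rho'Y)\colon0\le Y\le\mathbf 1\}.$$
It is a compact convex subset of the unit square, contains the origin, and is symmetric about the center of the square. Hence it equals $\mathfrak N(\mathbb E)$ for a classical model $\mathbb E$, see [12, Section 2]. A positive trace-preserving map cannot enlarge this set. Comparing support functions gives
$$e^+_\gamma(\mathbb E)=\operatorname{tr}(\rho-\gamma\rho')_+,\qquad e^-_\gamma(\mathbb E)=\operatorname{tr}(\rho'-\gamma\rho)_+ .$$
In particular, $v(\mathbb E)=\frac12\|\rho-\rho'\|_1$. Frenkel's formula [8], in the form given in [15, Corollary 2.3], states that
$$\operatorname{tr}\rho(\log\rho-\log\rho')=\int_1^\infty\Big(\frac{\operatorname{tr}(\rho-\gamma\rho')_+}{\gamma}+\frac{\operatorname{tr}(\rho'-\gamma\rho)_+}{\gamma^2}\Big)d\gamma .$$
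The right-hand side is the representation (2.2) of $\mathsf I_f(\mathbb E)$ for the present $f$. Thus the reversed sequence in (iii) is the trajectory of a classical chain, and (i) follows. □
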